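\documentclass{article}

\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Conditional Bound on Useless Work\\
in Parallel Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When Dijkstra's algorithm relaxes $P$ nodes per phase, some of them are
relaxed too early. Wimmer, Cederman, Versaci, Tr\"aff and Tsigas bounded
the expected number of these useless relaxations on Erd\H{o}s--R\'enyi
graphs with uniform edge weights, assuming a conjecture on the distances
between the selected nodes. We give a short, self-contained proof of the
same bound. It assumes the inequality of their conjecture, read
conditionally on the execution so far, and only for the phase and the
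distance gaps at hand. The conditioned densities, convolutions and
recurrence of the original proof are not needed.

We also examine the role of the assumption. With no assumption, the same
argument gives the same bound for those useless relaxations that are not
inherited from earlier ones. For all useless relaxations the assumption
cannot be dropped: on large complete graphs with $P=2$, the bound fails in
phase $2$ by at least a constant times $1/n$, even on average.
\end{abstract}

\section{Introduction}

A priority scheduler turns Dijkstra's algorithm~\cite{Dijkstra59} into a
parallel one by handing out several nodes of small tentative distance at
once. The price is that a node may be relaxed before its distance is final.
Meyer and Sanders~\cite{MeyerSanders03} control this overhead for
$\Delta$-stepping by counting light paths, and Alistarh et
al.~\cite{Alistarh19} bound it for relaxed schedulers in terms of the ratio
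between the largest distance and the smallest edge weight. Other
algorithms avoid it by relaxing only nodes that are certified to be
final~\cite{Crauser98,KainerTraff19}. To evaluate their priority data
structures, Wimmer et al.~\cite[Theorem~5]{Wimmer13} bound the expected
useless work of a single phase on a random graph, as a function of the gaps
between tentative distances. They assume a conjecture, which says that two
selected nodes are no more likely to be close than two random nodes. We
know of no other proof of their bound.

In this note we prove that bound more simply, from the instances of the
conjecture that the original proof uses, with probabilities conditioned on
the execution so far (Theorem~\ref{thm:main}). The proof
in~\cite{Wimmer13} finds the piecewise density of a conditioned path weight
by induction and convolution, integrates it, and feeds the result into a
recurrence. It also uses two facts without proof: a description of the
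unsettled nodes and a positive correlation between paths. We keep its
reduction to light paths, but replace the whole calculation by the volume
of a simplex, and we prove the two facts in a few lines each. The tools are
classical. The volume gives the light-path probability used by Meyer and
Sanders~\cite{MeyerSanders03}, and the description of unsettled nodes is the
usual correctness argument for Dijkstra's algorithm. The correlation
inequality is due to Harris~\cite{Harris60}; its general form and its use
for product bounds are found in Esary et al.~\cite{Esary67}.

The short proof also shows what the conjecture is needed for, namely paths
through nodes that have been relaxed before. Useless work that does not
arise from such paths obeys the bound unconditionally
(Theorem~\ref{thm:primary}). The remaining useless work can push the total
above the bound (Theorem~\ref{thm:counter}), so the statement
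of~\cite{Wimmer13} cannot be proved without some assumption. To our
knowledge these two results are new. Neither is used in the proof of
Theorem~\ref{thm:main}.

\section{The model}
\label{sec:model}

We use the model of~\cite{Wimmer13}. Let $V$ be a set of $n\ge2$ nodes and
let $0<p\le1$. Each pair $e$ of nodes has an independent weight
$\lambda(e)$, which is uniform on $]0,1]$ with probability $p$, and is
$\infty$ (no edge) otherwise. Paths are simple, and $D(u,v)$ is the least
weight of a path from $u$ to $v$. Shortest paths of finite weight are almost
surely unique. By symmetry we may fix the source $s$. We do not require the
graph to be connected.

At time $t$ the algorithm holds a tentative distance
$\delta_t(v)\ge D(s,v)$ for each node, and a set of \emph{active} nodes. At
time $0$ only $s$ is active, $\delta_0(s)=0$, and all other tentative
distances are infinite. List the active nodes as $a_t(1),a_t(2),\ldots$ by
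increasing tentative distance, breaking ties by a fixed rule, and put
\[
  d_t(i)=\delta_t(a_t(i)),\qquad h_t(i,j)=d_t(j)-d_t(i).
\]
Phase $t$ \emph{relaxes} the set $\Phi_t$ of the first $P$ active nodes, or
of all active nodes if there are fewer:
\[
  \delta_{t+1}(w)=\min\Bigl\{\delta_t(w),\
  \min_{v\in\Phi_t\setminus\{w\}}\bigl(\delta_t(v)+\lambda(v,w)\bigr)\Bigr\}.
\]
The nodes of $\Phi_t$ are deactivated, and then every node whose tentative
distance has decreased is activated.

Let $U_t$ be the set of nodes not relaxed before phase $t$. The
\emph{history} at time $t$ consists of the earlier phases and the weights
they have read, which are those of the pairs not contained in $U_t$. It
determines $\delta_t$, $a_t$ and $\Phi_t$. Every choice of the algorithm
depends only on weights already read. Hence, given the history, the weights
inside $U_t$ are independent and have their original distribution, while all
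other weights are constants. We write $\Pr_t$ for probability conditioned on
the history.

\section{Theoretical analysis}

In this section we state the bound, prove it, and extend it to relaxed
priority queues.

\subsection{Useless work}

A node $v$ is \emph{settled} at time $t$ if $\delta_t(v)=D(s,v)$, and
relaxing an unsettled node is \emph{useless}. The expected useless work of
phase $t$ is
\[
  W_t=\sum_{v\in\Phi_t}\Pr\nolimits_t[v\text{ is unsettled at time }t].
\]
Let $q_n(h)=\Pr[D(u,v)\ge h]$ for two fixed, or equivalently uniformly
random, distinct nodes of the random graph on $n$ nodes. The
\emph{randomness assumption} for phase $t$ is
\begin{equation}
  \Pr\nolimits_t\bigl[D(a_t(i),a_t(j))\ge h_t(i,j)\bigr]\ \ge\
  q_n\bigl(h_t(i,j)\bigr)\qquad(1\le i<j\le|\Phi_t|).
  \tag{R}\label{eq:R}
\end{equation}
This is the inequality of~\cite[Conjecture~1]{Wimmer13} at the thresholds
$h=h_t(i,j)$ at which it is applied there. Finally, put
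\[
  F(h)=\prod_{L=1}^{n-1}\left(1-\frac{(ph)^L}{L!}\right)^{\frac{(n-2)!}{(n-1-L)!}}
  \qquad(0\le ph\le1).
\]
All gaps are taken to be at most $1$ in~\cite{Wimmer13}. We allow larger
ones as well, by setting $F(h)=0$ for $ph>1$.

\begin{theorem}[{\cite[Theorem~5]{Wimmer13}}]\label{thm:main}
For every phase $t$ and every history for which \eqref{eq:R} holds,
\[
  W_t\ \le\ S_t:=\sum_{j=1}^{|\Phi_t|}
  \left[1-\prod_{i=1}^{j-1}F\bigl(h_t(i,j)\bigr)\right].
\]
\end{theorem}

\begin{remark}
Since $F$ is nonincreasing, every gap may be replaced by the largest one. A
closed form follows from $1-\prod_k(1-y_k)\le\sum_ky_k$ for $y_k\in[0,1]$:
\begin{equation}\label{eq:closed}
  1-F(h)\le\frac{e^{nph}-1}{n},\qquad
  S_t\le\sum_{i<j\le|\Phi_t|}\frac{e^{np\,h_t(i,j)}-1}{n}.
\end{equation}
\end{remark}

\subsection{Proofs and lemmata}
\label{sec:proofs}

Let $v$ be unsettled at time $t$. The shortest path from $s$ to $v$ has a
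last settled node, because $s$ is settled. We call the part of the path from
that node to $v$ the \emph{witness} of $v$.

\begin{lemma}\label{lem:witness}
The witness of $v$ starts at an active node $u$ and has weight less than
$\delta_t(v)-\delta_t(u)$. In particular, if $v=a_t(j)$, then $u=a_t(i)$ for
some $i<j$, and the weight is less than $h_t(i,j)$.
\end{lemma}

\begin{proof}
If $u$ were inactive, it would have been relaxed with its present tentative
distance $D(s,u)$, and this would have settled the next node of the path.
The weight of the witness is $D(s,v)-D(s,u)<\delta_t(v)-\delta_t(u)$. It is
positive, so $\delta_t(u)<\delta_t(v)$.
\end{proof}

An event is \emph{increasing} if raising a weight cannot destroy it.

\begin{lemma}[Harris' inequality~\cite{Harris60,Esary67}]\label{lem:harris}
For independent weights $X_1,\ldots,X_N$ with arbitrary distributions,
increasing events $C_1,\ldots,C_r$ satisfy
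$\Pr[\bigcap_iC_i]\ge\prod_i\Pr[C_i]$.
\end{lemma}

\begin{proof}
Intersections of increasing events are increasing, so it suffices to show
$\E[fg]\ge\E[f]\,\E[g]$ for bounded nondecreasing $f$ and $g$. For $N=1$,
expand $\E[(f(X_1)-f(X_1'))(g(X_1)-g(X_1'))]\ge0$, where $X_1'$ is an
independent copy of $X_1$. For $N>1$, induction gives
$\E[fg\mid X_N]\ge\E[f\mid X_N]\,\E[g\mid X_N]$. Both factors are
nondecreasing in $X_N$, so the case $N=1$ applies to them.
\end{proof}

\begin{lemma}\label{lem:pair}
For all $h\ge0$ we have $q_n(h)\ge F(h)$.
\end{lemma}

\begin{proof}
We may assume $ph\le1$. Two given nodes are joined by $(n-2)!/(n-1-L)!$
potential paths with $L$ edges. A weight has density at most $p$ on
$]0,\infty[$, so each of these paths has weight less than $h$ with
probability at most
\[
  p^L\operatorname{vol}\{z\in\mathbb{R}_{>0}^L: z_1+\cdots+z_L<h\}
  =\frac{(ph)^L}{L!}.
\]
(Taking partial sums preserves volume and maps this simplex onto one of the
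$L!$ orderings of the cube $]0,h[^L$.) Now apply Lemma~\ref{lem:harris} to
the events that the individual paths have weight at least $h$.
\end{proof}

\begin{proof}[\bf Proof (Theorem~\ref{thm:main})]
Fix $j\le|\Phi_t|$. For $i<j$ let $C_i$ be the increasing event that no path
of weight less than $h_t(i,j)$ joins $a_t(i)$ and $a_t(j)$. The weights are
independent under $\Pr_t$. By Lemma~\ref{lem:witness}, then
Lemma~\ref{lem:harris}, and then \eqref{eq:R} with Lemma~\ref{lem:pair},
\begin{equation}\label{eq:chain}
  \Pr\nolimits_t[a_t(j)\text{ is settled}]
  \ \ge\ \Pr\nolimits_t\Bigl[\,\bigcap_{i<j}C_i\Bigr]
  \ \ge\ \prod_{i<j}\Pr\nolimits_t[C_i]
  \ \ge\ \prod_{i<j}F\bigl(h_t(i,j)\bigr).
\end{equation}
Take complements and sum over $j$.
\end{proof}

\begin{remark}
The bound contains the random gaps, so some conditioning is implicit
in~\cite{Wimmer13}, although none is named. We condition on the history
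because the middle inequality of~\eqref{eq:chain} can then be proved. If one
conditions only on $d_t$ and grants the positive correlation asserted
in~\cite{Wimmer13}, then \eqref{eq:chain} proves the bound in that reading
too.
\end{remark}

\subsection{$k$-priority data structures}

A relaxed priority queue may skip some of the first $P$ active nodes. The
estimate~\eqref{eq:chain} concerns one index $j$ at a time. It therefore
applies to any rule that selects active nodes from the history, possibly
with independent random choices, which we then include in the history. If the
inequality in~\eqref{eq:R} holds for every selected $j$ and all $i<j$, the
bound holds with the sum taken over the selected indices. This is the
extension to $k$-priority data structures given in~\cite{Wimmer13}.

\section{Dropping the randomness assumption}

In this section we show which part of the bound survives
without~\eqref{eq:R}, and that the full bound does not.

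\subsection{An unconditional bound}

Call a useless relaxation in phase $t$ \emph{primary} if the witness of the
relaxed node lies inside $U_t$, and \emph{inherited} otherwise. The name
reflects that each node of a witness is active or unsettled, so any earlier
relaxation of such a node was itself useless.

\begin{theorem}\label{thm:primary}
Given any history, the expected number of primary useless relaxations in
phase $t$ is at most $S_t$. In particular, $W_t\le S_t$ whenever every node
relaxed before phase $t$ is inactive and has tentative distance at most
$d_t(1)$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main}, with $C_i$ referring only to
paths inside $U_t$. If all $C_i$ occur, relaxing $a_t(j)$ is not a primary
useless relaxation. If $a_t(i)$ or $a_t(j)$ lies outside $U_t$, then $C_i$ is
certain. Otherwise
$\Pr_t[C_i]=q_{|U_t|}(h_t(i,j))\ge q_n(h_t(i,j))$, since deleting nodes
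cannot shorten distances. This takes the place of~\eqref{eq:R}.

For the second claim, Lemma~\ref{lem:witness} shows that an unsettled node
has tentative distance greater than $d_t(1)$. The nodes outside $U_t$ are
thus settled and inactive, and lie on no witness.
\end{proof}

\subsection{A counterexample}

Inherited work is enough to break the bound. We show this for the average
over all histories, so that the failure does not depend on the choice of
conditioning.

\begin{theorem}\label{thm:counter}
Let $p=1$ and $P=2$. There is a constant $c>0$ such that
$\E[W_2]\ge\E[S_2]+c/n$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Let $x_1<x_2<\cdots<x_{n-1}$ be the weights of the edges at $s$, let $a$ and
$b$ be the other ends of the first two, and put $g=x_2-x_1$. We use three
standard facts about uniform order statistics: $\Pr[g>y]\le e^{-(n-1)y}$ for
$y\ge0$; $\E[(nx_4)^2]\le20$; and $(ng,\,n(x_3-x_2))$ converges in
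distribution to a pair of independent exponential variables of mean $1$.

We have $\Phi_1=\{a,b\}$. At time $2$, every node $u$ of
$U=V\setminus\{s,a,b\}$ is active, with
\begin{equation}\label{eq:labels}
  \delta_2(u)=\min\{\lambda(s,u),\ x_1+\lambda(a,u),\ x_2+\lambda(b,u)\}.
\end{equation}
The only other node that can be active is $b$, and this happens exactly on
the event $I=\{\lambda(a,b)<g\}$. Note that $S_2=1-F(h_2(1,2))$.

\medskip\noindent{\sc The excess on $I$.}
The following four events are independent:
\begin{gather*}
  \{1/n<g<2/n\text{ and }x_3-x_2>1/n\},\qquad
  \{\lambda(a,u)>3/n\text{ for all }u\in U\},\\
  \{\lambda(b,u)<1/n\text{ for some }u\in U\},\qquad
  \{\lambda(a,b)<1/n\}.
\end{gather*}
The probabilities of the first three have positive limits, and the last has
probability $1/n$. Suppose that all four occur. Then $I$ holds and
$\delta_2(b)<x_2$, while the node $u\in U$ of least tentative distance has
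$\delta_2(u)=x_2+\lambda(b,u)$. So $\Phi_2=\{b,u\}$ and $u$ is unsettled.
Hence $\E[W_2\ind_I]\ge2c/n$ for some $c>0$ and all large $n$.

On the other hand, $h_2(1,2)\le d_2(2)\le x_4$, and given the weights at $s$
the event $I$ has probability $g\le x_4$. By~\eqref{eq:closed},
\[
  n\,\E[S_2\ind_I]\le\E\bigl[nx_4\min\{1,e^{nx_4}/n\}\bigr].
\]
This tends to $0$ by the Cauchy--Schwarz inequality, because
$\E[(nx_4)^2]\le20$ and the minimum tends to $0$ in probability.

\medskip\noindent{\sc No compensation outside $I$.}
Let $Z/n$ be the difference between the two smallest tentative distances in
$U$ at time $2$. Outside $I$ the corresponding nodes form $\Phi_2$, and the
second is unsettled if a path inside $U$ of weight less than $Z/n$ joins
them. With $m=n-3$, it follows from~\eqref{eq:closed} that outside $I$
\[
  n(S_2-W_2)\le\varphi_n(Z),\qquad\text{where}\quad
  \varphi_n(z)=\max\bigl\{0,\ e^z-1-n\bigl(1-q_m(z/n)\bigr)\bigr\}\le e^z.
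\]
It remains to prove that $\E[\varphi_n(Z)]\to0$.

We first show that $\varphi_n\to0$ uniformly on bounded intervals, using the
standard growth process for distances in a complete graph (see
Janson~\cite{Janson99}). For $z>0$, the expected number of nodes at distance
less than $z/n$ from a fixed node of the graph on $m$ nodes is
$1+(m-1)(1-q_m(z/n))$. Replacing each weight $\lambda$ by the exponential
variable $-\ln(1-\lambda)\ge\lambda$ can only lower this number. By
memorylessness, the number of nodes reached is then a pure birth process in
$z$, which moves from $k$ to $k+1$ at rate $k(m-k)/n\to k$. It converges in
distribution to the Yule process, whose mean is $e^z$. Fatou's lemma gives
$\liminf_n n(1-q_m(z/n))\ge e^z-1$. Uniformity follows because
$1-q_m(z/n)$ is nondecreasing in $z$ and $e^z$ is continuous.

Next we bound the tail of $Z$. Given $a,b,x_1,x_2$, the
values~\eqref{eq:labels} are independent and identically distributed. Each
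is the minimum of three independent uniform variables, on intervals of
length at most $1$ that start at $x_2$, $x_1$ and $x_2$. Its hazard rate is
therefore at least $1$ above $x_1$ and at least $3$ above $x_2$. Condition
also on the smallest value, and consider the interval of length $y$ that
follows it. Each of the other $n-4$ values independently avoids this
interval with probability at most $e^{-y}$, and at most $e^{-2y}$ if
$g\le y/2$. Thus
\[
  \Pr[Z/n>y]\le e^{-(n-1)y/2}\,e^{-(n-4)y}+e^{-2(n-4)y}\le2e^{-3(n-4)y/2}.
\]
For $n\ge24$ this gives $\Pr[Z>z]\le2e^{-5z/4}$, and so
$\E[e^Z\ind_{Z>K}]\le10e^{-K/4}$ for every $K>0$. Consequently
\[
  \E[\varphi_n(Z)]\le\sup_{0\le z\le K}\varphi_n(z)+10e^{-K/4}.
\]
Let $n\to\infty$ and then $K\to\infty$. Together with the estimates on $I$,
we obtain $\E[W_2-S_2]\ge(2c-o(1))/n$.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:main} and~\ref{thm:counter}, assumption~\eqref{eq:R}
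fails for some histories. The conjecture of~\cite{Wimmer13}, which ranges
over all phases and all $h\in\,]0,1]$, also fails when read without
conditioning. For $p=1$ and $P\ge2$, the nodes $a_1(1)$ and $a_1(2)$ are
joined through $s$ by a path of weight $x_1+x_2$. This is less than $1/n$
with probability bounded away from $0$, whereas $1-q_n(1/n)\le(e-1)/n$. For
this reason Theorem~\ref{thm:main} is stated for one phase and one history.
In that form the assumption can hold. For example, it holds at $t=1$ if
$d_1(|\Phi_1|)\le3d_1(1)$, since a path through $s$ is then too heavy to
matter.
\end{remark}

\section{Conclusion}

Under the randomness assumption, the useless-work bound of Wimmer et al.\
follows from the last settled node on a shortest path, the volume of a
simplex and Harris' inequality. Without the assumption the bound remains true
for primary useless work, but not for all useless work. The excess that we
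establish is only of order $1/n$, and is consistent with the close agreement
between bound and simulation reported in~\cite{Wimmer13}. An unconditional
estimate of the inherited work for large $P$ would complete the analysis, and
we leave it open.

\end{document}
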